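\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{\LARGE \bf Steady Collective Motion Is Stable for All Delays and Undirected Graphs If and Only If the Strongly Convex Coupling Potential Is Separable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For slowly evolving agents with linear diffusive coupling, constant communication delays are known to scale down the emergent vector field by a constant. We ask which nonlinear couplings are robust to delays. We consider connected undirected networks in which the amplified state differences pass through the gradient of a smooth, even, strongly convex potential with bounded Hessian. We prove that the constant-velocity motions of agents with frozen vector fields are stable for all graphs and constant delays if and only if the potential is separable, that is, a sum of functions of single coordinates in some orthonormal basis. For separable potentials we derive and justify the emergent dynamics, in which each coordinate has its own state-dependent slowdown. If the coupling is nonlinear in each of $n\ge2$ coordinates, any nonzero delays let suitable agents with a linear contractive average reproduce any smooth flow on an $(n-1)$-dimensional ball. For every nonlinear rotation-invariant coupling with $n\ge2$, there is a delayed tree on which the node vector fields do not even determine the collective velocity.
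\end{abstract}

\section{Introduction}

Heterogeneous agents that are forced to synchronize follow a vector field that none of them owns. Under strong linear diffusive coupling on a connected undirected graph, this is the \emph{blended dynamics}
\begin{align}\label{eq:blend}
\dot s=\bar f(t,s)\coloneqq\frac1N\sum_{i=1}^Nf_i(t,s),
\end{align}
where $f_i$ is the vector field of agent $i$ \cite{kim,panteley,leeshim}. Jeong, Lee, and Shim \cite{source} recently extended this principle to arbitrary constant delays $d_{ij}$. If \eqref{eq:blend} is contractive and the agents evolve slowly enough, the delays only replace $\bar f$ by $\bar f/(1+A)$, where
\begin{align*}
A\coloneqq\frac1N\sum_{i,j=1}^Na_{ij}d_{ij}
\end{align*}
and the $a_{ij}$ are the coupling weights. For constant $f_i$, this factor also appears in \cite{scutari}. The authors of \cite{source} deduce that algorithms built on autonomous blended dynamics tolerate delays, and they suggest that the slowdown may be a general property of diffusive coupling.

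Their proof uses the linearity of the coupling. However, the amplified state differences must balance the heterogeneity, so they do not become small as the agents slow down. A nonlinearity acting on these signals is therefore felt at full size. This leads to the model
\begin{align}\label{eq:system}
\begin{split}
\dot x_i(t)={}&\varepsilon f_i(\varepsilon t,x_i(t))\\
&+\varepsilon\sum_{j}a_{ij}\,\phi\Big(\frac{x_j(t-d_{ij})-x_i(t)}{\varepsilon}\Big),
\end{split}
\end{align}
where $x_i\in\R^n$ and $\phi=\nabla\Phi$ is the gradient of an even, strongly convex potential (see Assumption~\ref{ass:phi}). Gradient couplings are standard in group coordination \cite{arcak}. On the slow time scale $\tau=\varepsilon t$, the map $\phi$ acts after the gain $1/\varepsilon$. The choice $\phi(u)=u$ gives the model of \cite{source}. Without delays, the coupling terms cancel in the network average, and the choice of $\phi$ does not affect \eqref{eq:blend}.

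We show that delays divide these couplings into three classes when $n\ge2$. If $\phi$ is a multiple of the identity, delays only rescale the vector field. If $\phi$ is any other map acting coordinatewise in an orthonormal basis, an emergent dynamics exists, but contraction of \eqref{eq:blend} no longer makes it stable. For every remaining $\phi$, however close to linear, there is a network on which delays destabilize the synchronized motion on the fast time scale, so that reducing $\varepsilon$ does not help.

Delay-independent consensus under nonlinear \emph{scalar} coupling is known \cite{papa,munz}, and our positive results use its maximum principle. Implicitly defined emergent dynamics arise, without delays, under funnel coupling \cite{funnel}. The distortion of agreement trajectories by delays in linear networks is studied in \cite{barkai}. It is also known that nonreciprocal matrix weights can destabilize a network \cite{tuna}. Our main task is to obtain instability from a reciprocal nonlinear network, given only two arbitrary noncommuting Hessians of $\Phi$. The resulting criterion resembles Brenner's commutativity condition for symmetric hyperbolic systems \cite{brenner}, although we do not use that result.

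\textit{Notation:} Superscripts denote coordinates, as in $u=(u^1,\dots,u^n)$. For $p=(p_1,\dots,p_N)$, let $\bar p\coloneqq\frac1N\sum_ip_i$. The Euclidean, infinity, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$, and $\|\cdot\|_F$, and $\ii=\sqrt{-1}$. A prime on a trajectory denotes $d/d\tau$. A linear vector field is contractive in the sense of \cite{source} exactly when its matrix is Hurwitz.

\section{Intuition on the Emergent Dynamics}

\subsection{Problem Setup}

We consider \eqref{eq:system} with $N\ge2$, constant delays $d_{ij}\in[0,d]$, and continuous initial histories. The following assumptions hold throughout.

\begin{assumption}\label{ass:graph}
The weights satisfy $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$, and their graph is connected.
\end{assumption}

\begin{assumption}\label{ass:phi}
We have $\phi=\nabla\Phi$, where $\Phi$ is smooth and even, and $\Hs\coloneqq\nabla^2\Phi$ satisfies $\mu I\preceq\Hs(u)\preceq LI$ for all $u$ and some $L\ge\mu>0$.
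\end{assumption}

\begin{assumption}\label{ass:f}
For every compact $K\subseteq\R^n$, each $f_i$ is bounded and Lipschitz on $[0,\infty)\times K$.
\end{assumption}

We call $\phi$ \emph{separable} if $\phi(u)=(\phi_1(u^1),\dots,\phi_n(u^n))$ in some orthonormal basis, and we then always work in that basis. Commuting symmetric matrices have a common orthonormal eigenbasis. Hence $\phi$ is separable if and only if all the matrices $\Hs(u)$ commute. For example, $u+\tanh u$, applied to each coordinate, is separable, while $u+u/\sqrt{1+\|u\|^2}$ is not when $n\ge2$.

\subsection{Steady Motions}

With $y_i\coloneqq x_i/\varepsilon$ and $p_i\coloneqq f_i(\varepsilon t,x_i(t))$, \eqref{eq:system} becomes
\begin{align}\label{eq:fast}
\dot y_i(t)=p_i+\sum_ja_{ij}\phi(y_j(t-d_{ij})-y_i(t)).
\end{align}
Since $p$ should vary slowly, we first freeze it. This is exact for constant $f_i$, and the frozen system does not contain $\varepsilon$. A \emph{steady motion} is a solution of the form $y_i(t)=vt+w_i$. Equivalently,
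\begin{align}\label{eq:cell}
v=p_i+\sum_ja_{ij}\phi(w_j-w_i-d_{ij}v),\quad i=1,\dots,N.
\end{align}
Every pair $(w,v)$ is a steady motion for exactly one $p$, which can be read from \eqref{eq:cell}.

Since $\phi$ is odd, $\sum_{i,j}a_{ij}\phi(w_j-w_i)=0$. Averaging \eqref{eq:cell} over $i$ therefore gives
\begin{align}\label{eq:mass}
\begin{split}
\bar p&=(I+M(w,v))\,v,\\
M(w,v)&\coloneqq\frac1N\sum_{i,j}a_{ij}\int_0^{d_{ij}}\Hs(w_j-w_i-rv)\,dr.
\end{split}
\end{align}
Here $\mu AI\preceq M\preceq LAI$, so $\|v\|\le\|\bar p\|/(1+\mu A)$. In this sense, the slowdown suggested in \cite{source} holds for every $\phi$.

To obtain an emergent dynamics from \eqref{eq:cell}, we need $p$ to determine $v$, and we need the steady motion to be stable. Without delays both requirements hold: $v=\bar p$, and the disagreement follows the gradient flow of a strongly convex function. With delays, the linearization of \eqref{eq:fast} is
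\begin{align}\label{eq:lin}
\begin{split}
\dot z_i(t)&=\sum_ja_{ij}\Hs(u_{ij})(z_j(t-d_{ij})-z_i(t)),\\
u_{ij}&\coloneqq w_j-w_i-d_{ij}v.
\end{split}
\end{align}
Since $u_{ij}+u_{ji}=-(d_{ij}+d_{ji})v$, the two ends of a moving link generally see different Hessians. The delay acts as an offset, as it does for phase oscillators \cite{izhikevich}. This loss of reciprocity is the source of the fast instability below.

\section{Main Results}

\begin{theorem}\label{thm:iff}
All steady motions of \eqref{eq:fast} are Lyapunov stable, for all graphs, delays, and constant $p$, if and only if $\phi$ is separable. More precisely:

(a) If $\phi$ is separable, each $p$ has a unique steady motion up to a common translation of the $w_i$. It is stable, and every solution approaches one of its translates.

(b) If $\phi$ is not separable, then for every $d>0$ there are a graph, delays $d_{ij}=d_{ji}\in\{0,d\}$, and an unstable steady motion for which \eqref{eq:lin} has a characteristic root with positive real part.
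\end{theorem}

The graph in (b) depends on $\phi$ and may be very large. The conclusion concerns the steady motion; it does not assert that the agents lose practical synchronization.

For separable $\phi$, let $\rho(p)$ be the velocity in (a). We define the emergent dynamics by
\begin{align}\label{eq:emergent}
\st'=\rho\big(f_1(\tau,\st),\dots,f_N(\tau,\st)\big).
\end{align}

\begin{theorem}\label{thm:reduction}
Let $\phi$ be separable, and fix the graph.

(a) The map $\rho$ is smooth and globally Lipschitz, and
\begin{align}\label{eq:slow}
\rho^\ell(p)=\frac{\bar p^\ell}{1+A_\ell(p)},\qquad\mu A\le A_\ell(p)\le LA.
\end{align}
For fixed $p$, each $|\rho^\ell(p)|$ is nonincreasing in every delay.

(b) Fix the delays, a compact set $K$, and $T>0$, and let the $f_i$ be bounded and globally Lipschitz. There is $\beta>0$ such that, for $0<\varepsilon\le1/2$ and $t_0\ge\beta\ln(1/\varepsilon)$, every solution of \eqref{eq:system} with initial histories in $K$ satisfies
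\begin{align*}
\|x_i(t)-\st(\varepsilon t)\|\le\beta\varepsilon,\qquad t_0\le t\le t_0+T/\varepsilon,
\end{align*}
for all $i$, where $\st$ solves \eqref{eq:emergent} with $\st(\varepsilon t_0)=x_1(t_0)$.
\end{theorem}

A stability assumption removes both the finite horizon and the global bounds on the $f_i$.

\begin{corollary}\label{cor:infinite}
Let $\phi$ be separable, and let $\st^*$ be a bounded solution of \eqref{eq:emergent}. Suppose there are $c\ge1$ and $\gamma>0$ such that
\begin{align*}
\|\st(\tau)-\st^*(\tau)\|\le ce^{-\gamma(\tau-\tau_0)}\|\st(\tau_0)-\st^*(\tau_0)\|
\end{align*}
for all solutions and all $\tau\ge\tau_0\ge0$. Then for each compact $K$ there are $\beta_0,\varepsilon^*>0$ such that, for $0<\varepsilon\le\varepsilon^*$ and initial histories in $K$,
\begin{align*}
\limsup_{t\to\infty}\|x_i(t)-\st^*(\varepsilon t)\|\le\beta_0\varepsilon,\qquad i=1,\dots,N.
\end{align*}
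\end{corollary}

For $\phi(u)=u$, this is the estimate of \cite[Thm.~1]{source} for a given undirected network. The corollary also covers distributed optimization. Suppose $\bar f=-\nabla V$, where $V$ is strongly convex with Lipschitz gradient. Then \eqref{eq:slow} gives $\frac{d}{d\tau}V(\st)\le-\|\nabla V(\st)\|^2/(1+LA)$, so the hypothesis holds with $\st^*$ equal to the minimizer, for all delays.

Contraction of \eqref{eq:blend} alone is not enough, even for autonomous agents. Part (b) of the next theorem is in the spirit of Smale's construction for competing species \cite{smale}.

\begin{theorem}\label{thm:universal}
Let $\phi$ be separable and $n\ge2$. Fix any graph and any delays with $A>0$.

(a) Unless $\phi$ is a multiple of the identity, there are agents $f_i(x)=Jx+p_i$, with $J$ Hurwitz and $\bar p=0$, for which the unique equilibrium of \eqref{eq:emergent} is unstable.

(b) Suppose no $\phi_\ell$ is linear. Let $g$ be any smooth vector field on $\R^{n-1}$, and let $\mathbb B$ be the closed unit ball there. There are smooth autonomous agents, with $\bar f$ linear and contractive, and a solid torus in $\R^n$ with coordinates $(\vartheta,\xi)\in(\R/2\pi\mathbb Z)\times\mathbb B$, on which \eqref{eq:emergent} reads
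\begin{align}\label{eq:torus}
\vartheta'=\sigma,\qquad\xi'=\sigma\eta\,\psi(\vartheta)\,g(\xi).
\end{align}
Here $\sigma,\eta>0$ are constants and $\psi\ge0$ has mean one.
\end{theorem}

Each turn around the torus advances $\xi$ by the time-$2\pi\eta$ map of $g$. Thus delays can turn a stable linear blended dynamics into one with an attracting periodic orbit when $n=2$, or one that contains Lorenz dynamics when $n=4$.

Finally, for the most natural nonseparable couplings, the collective velocity itself can be ambiguous.

\begin{theorem}\label{thm:radial}
Let $n\ge2$, let $\Phi(u)$ depend only on $\|u\|$, and let $\phi$ be nonlinear. For every $d>0$, there are a tree with equal weights and delay $d$ on every link, and a constant $p$, that admit steady motions with two different velocities.
\end{theorem}

With $f_i\equiv p_i$, these give two solutions of \eqref{eq:system} that start within $O(\varepsilon)$ of each other and separate linearly in $\tau$, at a rate independent of $\varepsilon$. Hence no differential equation for $\st$ with unique solutions approximates all solutions of this network. We make no claim about the stability of these two motions.

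\section{Example}

Take two agents in $\R^2$ with $a_{12}=1$, $d_{12}=d_{21}=2$, and $\phi_\ell(u)=u+\frac12\sin u$. With $\Delta=w_2-w_1$, each coordinate of \eqref{eq:cell} is equivalent to
\begin{align*}
3v+\tfrac12\cos\Delta\sin2v&=\bar p,\\
2\Delta+\sin\Delta\cos2v&=p_2-p_1.
\end{align*}
At $\bar p=0$, the slowdown factor is $1/(3+\cos\Delta)$. It equals $1/4$ when $p_2=p_1$, and $1/2$ when $p_2-p_1=2\pi$. Let
\begin{align*}
f_{1,2}(x)=Jx\mp\begin{bmatrix}\pi\\0\end{bmatrix},\qquad J=\begin{bmatrix}2&-3\\3&-3\end{bmatrix}.
\end{align*}
The matrix $J$ has trace $-1$ and determinant $3$, so the blended dynamics is contractive. The Jacobian of \eqref{eq:emergent} at its only equilibrium is $\diag(\frac12,\frac14)J$, with trace $\frac14$ and determinant $\frac38$. This equilibrium is repelling. Removing any one of the delay, the nonlinearity, and the heterogeneity makes the Jacobian a positive multiple of $J$ again.

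\section{Proofs of the Main Results}

\subsection{Useful Lemmas}

The three lemmas below are proved in the Appendix. The first is a standard estimate for delayed consensus (cf.\ \cite{moreau,munz,source}). For scalar signals $e_1,\dots,e_N$, let $\overline e(t)$ and $\underline e(t)$ be the largest and smallest of their values on $[t-d,t]$, and let $E(e_t)\coloneqq\overline e(t)-\underline e(t)$.

\begin{lemma}\label{lem:max}
Let $b_{ij}(t)\in[\mu a_{ij},La_{ij}]$ be measurable, and suppose that for almost all $t\ge t_0$,
\begin{align}\label{eq:scalar}
\dot e_i=\sum_jb_{ij}(t)(e_j(t-d_{ij})-e_i(t))+r_i(t),
\end{align}
where $\|r(t)\|_\infty\le r_0$. Then $\overline e(t)\le\overline e(t_0)+r_0(t-t_0)$ and $\underline e(t)\ge\underline e(t_0)-r_0(t-t_0)$. Moreover,
\begin{align*}
E(e_t)\le c_0e^{-\lambda(t-t_0)}E(e_{t_0})+c_0r_0,
\end{align*}
where $c_0,\lambda>0$ depend only on the weights, $\mu$, $L$, and $d$.
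\end{lemma}

\begin{lemma}\label{lem:cell}
For separable $\phi$, \eqref{eq:cell} has a unique solution $(w(p),\rho(p))$ with $\sum_iw_i=0$. It is smooth and globally Lipschitz in $p$.
\end{lemma}

Call a matrix \emph{unstable} if it has an eigenvalue with positive real part.

\begin{lemma}\label{lem:rigid}
Let $0$ be a semisimple eigenvalue of a matrix $F_0$, with spectral projector $\mathcal P$. If $\mathcal PF_1|_{\ker F_0}$ is unstable, then $\sigma F_0+F_1$ is unstable for all large $\sigma$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:iff}}

Let $\phi$ be separable. Existence and uniqueness follow from Lemma~\ref{lem:cell}. By the mean value theorem, each coordinate of $y_i(t)-vt-w_i$ satisfies \eqref{eq:scalar} with $r=0$. By Lemma~\ref{lem:max}, the intervals $[\underline e(t),\overline e(t)]$ are nested and shrink to a point. This proves (a).

For (b), choose $u,\tilde u$ such that $B\coloneqq\Hs(u)$ and $C\coloneqq\Hs(\tilde u)$ do not commute. A \emph{block network} is a delay-free system
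\begin{align*}
\dot z_i=\sum_jW_{ij}(z_j-z_i),\qquad z_i\in\R^n,
\end{align*}
built from finitely many sites and links. A \emph{link $(W,\tilde W)$ from $i$ to $j$} adds $W$ to $W_{ij}$ and $\tilde W$ to $W_{ji}$. We first construct an unstable block network with idealized links. We then replace them by links made of $B$ and $C$, and finally realize these through \eqref{eq:lin}.

\textbf{Step 1 (An oblique splitting).} Let $S\coloneqq B+C$ and $X\coloneqq BS^{-1}$. Then $X=S^{1/2}\tilde XS^{-1/2}$, where $\tilde X\coloneqq S^{-1/2}BS^{-1/2}$ is symmetric with spectrum in $(0,1)$. For any real function $h$ on $[0,1]$,
\begin{align}\label{eq:sym}
h(X)B=S^{1/2}h(\tilde X)\tilde XS^{1/2}.
\end{align}
The matrix $X$ is not symmetric, since $B$ does not commute with $S$. Its spectral projectors sum to $I$, so at least two of them are not symmetric. Let $Q$ be such a projector whose eigenvalue differs from $1/2$. By \eqref{eq:sym},
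\begin{align*}
B_1\coloneqq QB,\qquad B_2\coloneqq(I-Q)B
\end{align*}
are symmetric positive semidefinite, and $\ran B_1=\ran Q$.

If $Q^T$ fixed every vector in $\ran Q$, then $Q=Q^TQ$ would be symmetric. Hence $B_1$ has an eigenvalue $b>0$ such that $Q^TU\ne U$, where the columns of $U$ form an orthonormal basis of its eigenspace. Since $QU=U$,
\begin{align}\label{eq:oblique}
\tr U^T(I-Q)Q^TU=-\|Q^TU-U\|_F^2<0.
\end{align}

\textbf{Step 2 (An unstable network).} For $\kappa>0$ and $\delta\in\R$, consider the complex system
\begin{align}\label{eq:complex}
\begin{split}
\dot z&=\ii B_1z+\tfrac\kappa2B_2(\tilde z-z),\\
\dot{\tilde z}&=\ii B_1\tilde z+\tfrac\kappa2B_2(z-\tilde z)+\kappa B_1(e^{\ii\delta}z-\tilde z).
\end{split}
\end{align}
In the variables $(z,\tilde z-z)$, its matrix is
\begin{align*}
F(\delta)=\begin{bmatrix}\ii B_1&\frac\kappa2B_2\\\kappa(e^{\ii\delta}-1)B_1&\ii B_1-\kappa B\end{bmatrix}.
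\end{align*}
The lower right block is Hurwitz. Thus $\ii b$ is a semisimple eigenvalue of $F(0)$, with spectral projector
\begin{align*}
\mathcal P=\begin{bmatrix}U\\0\end{bmatrix}\begin{bmatrix}U^T&\frac\kappa2U^TB_2Y\end{bmatrix},
\end{align*}
where $Y\coloneqq(\kappa B+\ii(bI-B_1))^{-1}$. The sum of the eigenvalues of $F(\delta)$ near $\ii b$ is analytic in $\delta$, with derivative $\tr\mathcal PF'(0)$ at zero \cite[Ch.~II, \S2]{kato}. This derivative equals $\frac{\ii\kappa^2}2\tr U^TB_2YB_1U$. As $\kappa\to\infty$,
\begin{align*}
Y=\kappa^{-1}B^{-1}-\ii\kappa^{-2}B^{-1}(bI-B_1)B^{-1}+O(\kappa^{-3}).
\end{align*}
Using $B_2B^{-1}=I-Q$, $B^{-1}B_1=Q^T$, and $(I-Q)B_1=0$, we obtain
\begin{align*}
\tr\mathcal PF'(0)=\tfrac b2\tr U^T(I-Q)Q^TU+O(\kappa^{-1}).
\end{align*}
By \eqref{eq:oblique}, this has negative real part for large $\kappa$. Fix such a $\kappa$. Then $F(\delta)$ is unstable for some small $\delta<0$, which we also fix.

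Now take two rings of sites $z_k,\tilde z_k$, $k\in\mathbb Z/m\mathbb Z$, with the following links:
\begin{itemize}
\item $(\frac m{2\pi}B_1,0)$ from each site to its successor in its ring;
\item $(\frac\kappa2B_2,\frac\kappa2B_2)$ from $z_k$ to $\tilde z_k$;
\item $(\kappa B_1,0)$ from $\tilde z_k$ to $z_{k+q}$, where $q=\lfloor\delta m/2\pi\rfloor$.
\end{itemize}
The states $(z_k,\tilde z_k)=e^{2\pi\ii k/m}(z,\tilde z)$ form an invariant subspace. The system matrix on this subspace converges to that of \eqref{eq:complex} as $m\to\infty$. For large $m$, we thus have a connected unstable block network whose links have the forms $(aB_1,0)$ and $(aB_2,aB_2)$ with $a>0$.

\textbf{Step 3 (Links made of $B$ and $C$).} Let $R$ be even. Replace each site by a cube $\{0,1\}^R$, and write $|\omega|$ for the number of ones in a vertex $\omega$. On each cube edge $\{\omega,\omega^+\}$ with $|\omega^+|=|\omega|+1$, put a link $(\sigma B,\sigma C)$ from $\omega$ to $\omega^+$. Let $\sigma F_0$ be the system matrix of these links, and set
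\begin{align*}
P_\omega\coloneqq X^{|\omega|}(I-X)^{R-|\omega|},\qquad\text{so that }\sum_\omega P_\omega=I.
\end{align*}
Since $(I-X)B=XC$, we have $P_\omega B=P_{\omega^+}C$, and this matrix is symmetric positive definite by \eqref{eq:sym}. On each cube, it follows that $\sum_\omega P_\omega(F_0z)_\omega=0$ and
\begin{align*}
&\sum_\omega z_\omega^TP_\omega(F_0z)_\omega\\
&\qquad=-\sum_{\{\omega,\omega^+\}}(z_{\omega^+}-z_\omega)^TP_\omega B(z_{\omega^+}-z_\omega).
\end{align*}
The second identity shows that $\ker F_0$ consists of the states that are constant on each cube. The first then gives $\ker F_0\cap\ran F_0=\{0\}$. So $0$ is semisimple, and its spectral projector replaces the state of each cube by $\sum_\omega P_\omega z_\omega$.

Let $h:[0,1]\to[0,\infty)$ be continuous. Its Bernstein polynomials
\begin{align*}
h_R(x)\coloneqq\sum_\omega h(|\omega|/R)\,x^{|\omega|}(1-x)^{R-|\omega|}
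\end{align*}
converge uniformly to $h$. We join cube $i$ to cube $j$ by one link $(a_\omega B,a_\omega B)$ from each vertex $\omega$ of cube $i$, where $a_\omega=h(|\omega|/R)$ and links of weight zero are omitted. We do this in one of two ways.

If each link ends at the vertex $\omega$ of cube $j$, the projected system contains the link $(h_R(X)B,h_R(X)B)$. Choosing $h$ with $h(X)=a(I-Q)$ gives $(aB_2,aB_2)$ as $R\to\infty$.

If all links end at one vertex of cube $j$ with exactly $R/2$ ones, then, since $\sum_\omega a_\omega=2^Rh_R(1/2)$, the projected link is
\begin{align*}
\Big(h_R(X)B,\ h_R(\tfrac12)\big(4X(I-X)\big)^{R/2}B\Big).
\end{align*}
The powers of $4X(I-X)$ are bounded, because it is diagonalizable with spectrum in $(0,1]$. The eigenvalue belonging to $Q$ is not $1/2$, so we can choose $h$ with $h(X)=aQ$ and $h(1/2)=0$. This gives $(aB_1,0)$ as $R\to\infty$.

Replace every link of Step 2 in this way. For large $R$, the projected system is unstable. By Lemma~\ref{lem:rigid}, a large $\sigma$ then yields a connected unstable block network whose links have the forms $(aB,aB)$ and $(aB,aC)$.

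\textbf{Step 4 (Realization by a steady motion).} Let $Z$ exceed the number of links in the network of Step 3. Replace each site by a clique of $Z$ agents, with undelayed edges of weight $\sigma_1$. Replace each link by an edge $\{i,j\}$ of weight $Za$ between the corresponding cliques, using each agent at most once. We may then prescribe $w_j-w_i$ freely on these edges.

For $d_0>0$, set $v=(\tilde u-u)/(2d_0)$. For a link $(aB,aB)$, take zero delays and $w_j-w_i=u$. For a link $(aB,aC)$, take $d_{ij}=d_{ji}=d_0$ and $w_j-w_i=(u+\tilde u)/2$, so that $u_{ij}=u$ and $u_{ji}=-\tilde u$. Choose $w$ independently of $d_0$ and $\sigma_1$, and define $p$ by \eqref{eq:cell}. The matrices $\Hs(u_{ij})$ in \eqref{eq:lin} do not depend on $d_0$.

Replace $z_j(t-d_{ij})$ by $z_j(t)$ in \eqref{eq:lin}, keeping these matrices. Since $\Hs$ is even and positive definite, the clique edges contribute $\sigma_1$ times a symmetric matrix whose kernel consists of the states constant on each clique. Its spectral projector averages over cliques, and the projected system is the network of Step 3. By Lemma~\ref{lem:rigid}, this delay-free system is unstable for some large $\sigma_1$.

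As $d_0\to0$, the characteristic function of \eqref{eq:lin} converges locally uniformly to that of the delay-free system. By Hurwitz's theorem, it has a root with positive real part for small $d_0$. Multiplying the delays by $d/d_0$, and dividing the weights, $p$, and $v$ by $d/d_0$, only rescales time. This gives the prescribed delay $d$.

Finally, $w$ is an equilibrium of the smooth autonomous retarded equation for $y_i-vt$. Such an equilibrium is unstable if it has a characteristic root with positive real part \cite[Ch.~VII]{diekmann}. \qed

\subsection{Proofs of Theorem~\ref{thm:reduction} and Corollary~\ref{cor:infinite}}

\textbf{Step 1 (Slowdown).} Lemma~\ref{lem:cell} gives the regularity of $\rho$. Since $M$ is diagonal, \eqref{eq:mass} gives \eqref{eq:slow}. For monotonicity, consider one coordinate; by oddness, assume $\bar p\ge0$. Let $(w,v)$ and $(\tilde w,\tilde v)$ solve \eqref{eq:cell} for delays $d_{ij}\le\tilde d_{ij}$. Both velocities are nonnegative. Suppose $\tilde v>v$, and let $i$ maximize $\tilde w_i-w_i$. Then
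\begin{align*}
\tilde w_j-\tilde w_i-\tilde d_{ij}\tilde v\le w_j-w_i-d_{ij}v\quad\text{for all }j.
\end{align*}
The $i$-th equation in \eqref{eq:cell} gives $\tilde v\le v$, a contradiction.

\textbf{Step 2 (Approximation).} We compare the solution with a slowly modulated steady motion, as in the perturbed test function method \cite{evans}. All bounds are uniform in $\varepsilon$, $t_0$, and the initial histories.

Since $\phi_\ell(0)=0$, each coordinate of $y=x/\varepsilon$ satisfies \eqref{eq:scalar} with the bounded input $p_i(t)=f_i(\varepsilon t,x_i(t))$. Initially $E=O(1/\varepsilon)$. By Lemma~\ref{lem:max}, $E=O(1)$ for $t\ge t_\varepsilon\coloneqq\lambda^{-1}\ln(1/\varepsilon)$. For these times, \eqref{eq:fast} gives $\dot y=O(1)$, so $p(t)$ has Lipschitz constant $O(\varepsilon)$.

Let $t_0\ge t_\varepsilon+d$, which holds if $\beta\ge1/\lambda+d/\ln2$. For $t\ge t_0-d$, define
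\begin{align*}
\zeta(t)&\coloneqq x_1(t_0)+\varepsilon\int_{t_0}^t\rho(p(\theta))\,d\theta,\\
\hat y_i(t)&\coloneqq\zeta(t)/\varepsilon+w_i(p(t)).
\end{align*}
By Lemma~\ref{lem:cell}, with $w$ and $\rho$ evaluated at $p(t)$, we have for almost all $t\ge t_0$
\begin{align*}
\dot{\hat y}_i(t)&=\rho+O(\varepsilon),\\
\hat y_j(t-d_{ij})-\hat y_i(t)&=w_j-w_i-d_{ij}\rho+O(\varepsilon).
\end{align*}
By \eqref{eq:cell}, $\hat y$ solves \eqref{eq:fast} up to an error $O(\varepsilon)$. Hence each coordinate of $y-\hat y$ satisfies \eqref{eq:scalar} with $r_0=O(\varepsilon)$, and its history at $t_0$ is $O(1)$. Lemma~\ref{lem:max} gives $y-\hat y=O(1)$ on $[t_0,t_0+T/\varepsilon]$. On this interval, $x_i=\zeta+O(\varepsilon)$, and therefore
\begin{align*}
\dot\zeta=\varepsilon\rho\big(f_1(\varepsilon t,\zeta),\dots,f_N(\varepsilon t,\zeta)\big)+O(\varepsilon^2).
\end{align*}
Gronwall's inequality proves Theorem~\ref{thm:reduction}(b).

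\textbf{Step 3 (Infinite horizon).} Choose $T$ with $ce^{-\gamma T}\le1/2$, and a coordinate box containing $K$. Choose $r$ so that the unit neighborhood of this box lies within distance $r$ of every $\st^*(\tau)$. Compose each $f_i(\tau,\cdot)$ with the projection onto the ball of radius $\sup\|\st^*\|+cr+1$ about the origin. Theorem~\ref{thm:reduction}(b) applies to the modified network. Solutions of \eqref{eq:emergent} that start within $r$ of $\st^*$ are unaffected by the modification.

Let $t_k=\beta\ln(1/\varepsilon)+kT/\varepsilon$ and $\delta_k=\|x_1(t_k)-\st^*(\varepsilon t_k)\|$. By Lemma~\ref{lem:max}, the agents stay within $O(\varepsilon t_0)$ of the box until time $t_0$, so $\delta_0\le r$ for small $\varepsilon$. If also $\beta\varepsilon\le\min\{1,r/2\}$, induction gives $\delta_k\le r$ and
\begin{align*}
\delta_{k+1}&\le\delta_k/2+\beta\varepsilon,\\
\|x_i(t)-\st^*(\varepsilon t)\|&\le c\delta_k+\beta\varepsilon,\qquad t\in[t_k,t_{k+1}].
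\end{align*}
Thus the solution stays in the ball and solves the original equation. Corollary~\ref{cor:infinite} follows with $\beta_0=(2c+1)\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

Relabel the agents so that $A_*\coloneqq\frac1N\sum_ja_{1j}(d_{1j}+d_{j1})>0$. For $u\in\R^n$, let $w[u]\coloneqq(u,0,\dots,0)$, and let $m(u,v)\in\R^n$ be the diagonal of $I+M(w[u],v)$. Then
\begin{align}\label{eq:m}
m^\ell(u,0)=1+A_*\phi_\ell'(u^\ell)+(A-A_*)\phi_\ell'(0).
\end{align}

\textbf{Step 1 (Instability).} Suppose the entries of $m(u,0)$ agree for every $u$. Taking $u=0$ shows that all $\phi_\ell'(0)$ agree. Then $\phi_k'(u^k)=\phi_\ell'(u^\ell)$ for all $u$, so $\phi$ is a multiple of the identity. Otherwise, after relabeling coordinates, there is $u$ such that $\Theta\coloneqq\diag(m(u,0))^{-1}$ has $\Theta_{11}>\Theta_{22}$.

Let $p$ correspond to the steady motion $(w[u],0)$, so that $\bar p=0$. Take
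\begin{align*}
J=\begin{bmatrix}1&-2\\2&-1-\eta\end{bmatrix}\oplus(-I_{n-2}),
\end{align*}
with $0<\eta<1$ and $\Theta_{11}>(1+\eta)\Theta_{22}$. Then $J$ is Hurwitz. By \eqref{eq:mass} and Lemma~\ref{lem:cell}, the origin is the only equilibrium of \eqref{eq:emergent}, and its Jacobian is $\Theta J$. The leading $2\times2$ block has positive trace, which proves (a).

\textbf{Step 2 (The target vector field).} Choose orthonormal vectors $q_1,q_2$ such that no coordinate of $q_2$ vanishes, and identify $q_2^\perp$ with $\R^{n-1}$. Set $J_0=q_2q_1^T-q_1q_2^T$ and $J=J_0-\eta I$. For $0<r<1/2$, let $\psi\ge0$ be smooth and $2\pi$-periodic, with mean one and compact support in $(-r,r)$ modulo $2\pi$. The function $b(\vartheta)=\int_0^\vartheta(1-\psi)$ is periodic, and
\begin{align*}
\Psi(\vartheta,\xi)\coloneqq e^{-\eta b(\vartheta)}e^{\vartheta J_0}(q_1+r\xi)
\end{align*}
embeds $(\R/2\pi\mathbb Z)\times2\mathbb B$ in $\R^n$. Let $G$ be the image under $\Psi$ of the vector field $(1,\eta\psi(\vartheta)g(\xi))$. At $s=\Psi(\vartheta,\xi)$,
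\begin{align}\label{eq:plug}
G(s)=Js+\eta\psi(\vartheta)\big(s+\partial_\xi\Psi\,g(\xi)\big).
\end{align}
For $|\vartheta|\le r$, we have $Js=q_2+O(r+\eta)$. Fix $r$ small. For all small $\eta$, the coordinates of $Js$ and $G(s)$ are then bounded away from zero on this part of the torus.

\textbf{Step 3 (The agents).} Choose $u_0$ with $\phi_\ell''(u_0^\ell)\ne0$ for all $\ell$, and put $m_0=m(u_0,0)$. By \eqref{eq:m} and the implicit function theorem, there is a smooth map $\hat u(\hat m,v)$, defined near $(m_0,0)$, with $m(\hat u(\hat m,v),v)=\hat m$.

Set $\hat m^\ell(s)=m_0^\ell(Js)^\ell/G^\ell(s)$ for $|\vartheta|<r$, and $\hat m(s)=m_0$ on the rest of the torus. By \eqref{eq:plug}, $\hat m$ is smooth and $\hat m=m_0+O(\eta)$. For small $\eta$ and $\sigma$, we can therefore define $f_i(s)$ as the input $p_i$ of the steady motion
\begin{align*}
v=\sigma G(s),\qquad w=w[\hat u(\hat m(s),\sigma G(s))].
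\end{align*}
Then \eqref{eq:emergent} is $\st'=\sigma G(\st)$, which is \eqref{eq:torus}. By \eqref{eq:mass},
\begin{align*}
\bar f(s)=\sigma\diag(\hat m(s))G(s)=\sigma\diag(m_0)Js.
\end{align*}
This linear field is contractive in the metric $\diag(m_0)^{-1}$, since $J+J^T=-2\eta I$. Extend it linearly to $\R^n$. Multiply each $f_i-\bar f$ by a common smooth cutoff that equals one for $\xi\in\mathbb B$ and is supported in the interior of the larger torus. The resulting agents prove (b). \qed

\subsection{Proof of Theorem~\ref{thm:radial}}

By rescaling time, it suffices to find an example with unit weights and one common delay $d_0>0$.

\textbf{Step 1 (Elimination of $w$).} On a rooted tree, define recursively from the leaves
\begin{align*}
F_i(v)\coloneqq v-p_i+\sum_{k\text{ child of }i}\phi\big(\phi^{-1}(F_k(v))+2d_0v\big).
\end{align*}
Here $\phi$ is a diffeomorphism by Assumption~\ref{ass:phi}. Since $u_{ik}=-u_{ki}-2d_0v$, the equations \eqref{eq:cell} at the non-root agents say that $\phi(u_{ki})=F_k(v)$ whenever $i$ is the parent of $k$. They determine $w$ from $v$ up to translation. The remaining equation is $F(v)=0$, where $F$ is the function at the root.

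Monotonicity of $\phi$ and induction give $v^TF(v)\ge N(\|v\|^2-v^T\bar p)$. Thus $F$ has Brouwer degree one on large balls. If $F$ has a zero $v_0$ with $\det DF(v_0)<0$, it must therefore have another zero.

\textbf{Step 2 (A negative Jacobian).} Write $\phi(u)=\chi(\|u\|)u$. For $u\neq0$,
\begin{align*}
\Hs(u)=\chi(\|u\|)I+\chi'(\|u\|)\,uu^T/\|u\|,
\end{align*}
and $\Hs(0)$ is a multiple of $I$. Since $\phi$ is nonlinear, $\chi'(r)\ne0$ for some $r>0$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, set $v_0=r\mathbf e_1/(2d_0)$, and define
\begin{align*}
\Gamma(\Delta)\coloneqq\Hs(\Delta+\tfrac r2\mathbf e_1)\,\Hs(\Delta-\tfrac r2\mathbf e_1)^{-1}.
\end{align*}
Since $\Hs$ is even, $\Gamma(0)=I$ and $\Gamma(-\Delta)=\Gamma(\Delta)^{-1}$.

On a tree, we may freely prescribe $\Delta_k=w_i-w_k$ for each $k$ with parent $i$. Let $p$ correspond to $(w,v_0)$. Differentiating the recursion at $v_0$ gives $DF_i=I+\sum_k\Gamma(\Delta_k)DF_k+O(d_0)$. Hence
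\begin{align}\label{eq:jac}
DF(v_0)=\sum_i\Pi_i+O(d_0),
\end{align}
where $\Pi_i$ is the ordered product of the $\Gamma(\Delta_k)$ along the path from the root to $i$.

The matrix $\Gamma_1\coloneqq\Gamma(r\mathbf e_1/2)$ is positive and diagonal, and the ratio $\nu$ of its first two diagonal entries differs from one. Let $\Gamma_2\coloneqq\Gamma(\sqrt3r\mathbf e_2/2)$. The two Hessians defining it have leading blocks $\left[\begin{smallmatrix}a&\pm c\\\pm c&b\end{smallmatrix}\right]$ with $c\ne0$, and they agree elsewhere. Therefore
\begin{align*}
\Gamma_2=\frac1{ab-c^2}\begin{bmatrix}ab+c^2&2ac\\2bc&ab+c^2\end{bmatrix}\oplus I_{n-2}.
\end{align*}
Consider $\Lambda\coloneqq\Gamma_1^k\Gamma_2\Gamma_1^{-k}+\Gamma_1^{-k}\Gamma_2\Gamma_1^k$. Its diagonal does not depend on $k$. Its two nonzero off-diagonal entries are those of $\Gamma_2$ multiplied by $\nu^k+\nu^{-k}$, and they have the same sign. Thus $\det\Lambda<0$ for some large $k$.

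Attach to the root two paths whose products are the two summands of $\Lambda$. At the end of each path, attach $Z$ leaves with $\Delta=0$. Then $Z^{-1}\sum_i\Pi_i\to\Lambda$ as $Z\to\infty$. Taking $Z$ large and then $d_0$ small in \eqref{eq:jac} gives $\det DF(v_0)<0$. \qed

\section{Conclusion}

Among the gradient couplings of Assumption~\ref{ass:phi}, separability is exactly the condition under which steady motions remain stable for all constant delays and connected undirected graphs. Separable couplings admit an emergent dynamics and preserve practical convergence in strongly convex optimization. In dimension at least two, the only ones that preserve the stability of every contractive blended dynamics are the multiples of the identity.

Two questions remain open. We do not know how large a network must be to exhibit the instability for a given nonseparable coupling. Outside the rotation-invariant case, we also do not know whether that instability always leads to solutions with different mean velocities.

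\appendices
\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:max}}

Let $\bar b=L\max_i\sum_ja_{ij}$ and $\tilde e_i(t)=e_i(t)-\overline e(t_0)-r_0(t-t_0)^+$. Then $\dot{\tilde e}_i\le\sum_jb_{ij}(\tilde e_j(t-d_{ij})-\tilde e_i)$. Let $h(t)$ be the largest value of any $\tilde e_i^+$ on $[t_0-d,t]$. Almost everywhere, $\frac d{dt}\tilde e_i^+\le\bar bh$. Hence $h(t)\le\bar b\int_{t_0}^th$, and so $h=0$. This proves the upper bound, and the lower bound follows by symmetry.

Next let $r=0$ and $T_0=N(d+1)$. If $E(e_{t_0})>0$, an affine change of $e$ gives $\underline e(t_0)=0$, $\overline e(t_0)=1$, and $e_1(t_0)\ge1/2$. All $e_i$ remain in $[0,1]$, and
\begin{align*}
\dot e_i\ge-\bar be_i+\mu\sum_ja_{ij}e_j(t-d_{ij}).
\end{align*}
Thus $e_1\ge\frac12e^{-\bar bT_0}$ on $[t_0,t_0+T_0]$. Suppose $e_j\ge\alpha$ on $[t_0+k(d+1),t_0+T_0]$ and $a_{ij}>0$. Integrating over the last unit of time gives $e_i\ge e^{-\bar b}\mu a_{ij}\alpha$ on $[t_0+(k+1)(d+1),t_0+T_0]$. By connectivity, $\underline e(t_0+T_0)\ge\alpha_0$ for a fixed $\alpha_0\in(0,1)$.

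For general $r$, split the solution into its free and forced parts. The preceding bounds give
\begin{align*}
E(e_{t+T_0})\le(1-\alpha_0)E(e_t)+2r_0T_0,\qquad t\ge t_0.
\end{align*}
Iteration, together with the bounds on $\overline e$ and $\underline e$, proves the claim.

\subsection{Proof of Lemma~\ref{lem:cell}}

It suffices to take $n=1$. Equation \eqref{eq:cell} defines a smooth map $(w,v)\mapsto p$ from $\{\sum_iw_i=0\}\times\R$ to $\R^N$. Its derivative sends $(\hat w,\hat v)$ to the vector with entries
\begin{align*}
\Big(1+\sum_jb_{ij}d_{ij}\Big)\hat v+\sum_jb_{ij}(\hat w_i-\hat w_j),
\end{align*}
where $b_{ij}\in[\mu a_{ij},La_{ij}]$. Suppose this vector vanishes. At a maximum of $\hat w$ we get $\hat v\le0$, and at a minimum we get $\hat v\ge0$. So $\hat v=0$. By connectivity, $\hat w$ is constant, hence zero.

The coefficients $b_{ij}$ range over a compact set on which this linear map is always invertible, so its inverse is uniformly bounded. Hadamard's theorem states that a smooth map of $\R^N$ into itself with uniformly bounded inverse derivative is a diffeomorphism. Its inverse has bounded derivative and is therefore Lipschitz.

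\subsection{Proof of Lemma~\ref{lem:rigid}}

Use a basis adapted to $\ker F_0\oplus\ran F_0$, and let $k=\operatorname{rank}F_0$. Dividing the last $k$ rows by $\sigma$ shows that $\sigma^{-k}\det(\lambda I-\sigma F_0-F_1)$ converges, locally uniformly in $\lambda$, to
\begin{align*}
\det(-F_0|_{\ran F_0})\,\det(\lambda I-\mathcal PF_1|_{\ker F_0}).
\end{align*}
The first factor is nonzero, and the second has a zero with positive real part. Hurwitz's theorem completes the proof.

\end{document}
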